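# Asymptotically Exact Bootstrap Inference in Randomized Experiments with Poorly Matched Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-conservative inference under matched-pairs designs has rested on the premise that partners become indistinguishable as the sample grows. That premise generally fails once the number of covariates is comparable to the logarithm of the sample size. This paper shows that it can be dropped, using no data beyond the experiment. We construct signed weights on units that were *not* paired which reproduce every bounded average over matched pairs. For greedy matching, the result is uniform over all distributions, dimensions and distances. For optimal matching, it holds when deleting a few units changes a vanishing share of the pairs. Provided the within-pair covariance obeys a law of large numbers, the weights give an asymptotically exact bootstrap for the quantile treatment effect process, with no condition on match quality or on how outcomes depend on covariates. We also show that no variance estimator converges uniformly faster than $1/\log n$.

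## 1 Introduction

A matched-pairs design (MPD) groups units into pairs with similar covariates and treats one member of each pair at random. Two standard ways to form the pairs are greedy matching (Bruhn and McKenzie, 2009) and optimal matching (Greevy et al., 2004). The variance of a treatment effect estimator then depends on the covariance between the treated outcomes of two partners. The design guarantees that these two outcomes are never seen together.

Bai, Romano and Shaikh (2022) overcame this difficulty for the average treatment effect (ATE). Jiang, Liu, Phillips and Zhang (2024), henceforth JLPZ, did so for quantile treatment effects (QTEs), with a gradient bootstrap and a propensity score weighted bootstrap. Both papers assume that within-pair distances vanish and that outcomes depend smoothly on covariates. The missing covariance is then the variance of a conditional mean, which can be estimated from neighboring pairs or by a sieve.

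Actual matches are often far from close. The application in JLPZ forms 1,412 pairs greedily from 13 variables, in addition to two that are matched exactly. Cytrynbaum (2026, Corollary 3.2) shows that with $c\log n$ covariates, no MPD attains the close-match variance uniformly, even over linear models. In that regime the variance depends on fine details of the matching, and it has been unclear whether the experiment contains enough information to estimate it.

We show that it does, and make three contributions.

First, Theorem 4.1 constructs weights that vanish on the actual pairs and yet reproduce any bounded pair average of the design, run on almost the whole sample. For greedy matching the theorem places no restriction on the distribution or the distance. Optimal matching needs one further condition, which involves only the covariates.

Second, Theorem 4.2 turns the weights into a bootstrap that is asymptotically exact for the QTE process. Close matches and smoothness are replaced by a law of large numbers for the within-pair covariance, whose value is unrestricted. We verify this law for greedy matching on spheres of every dimension, with arbitrary outcomes.

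Third, Theorem 4.3 shows that uniform convergence must be slow. Even with one discrete covariate, every variance estimator has worst-case error at least $c/\log n$.

Earlier variance estimators that are valid without close matches are conservative in general (Imai, 2008; Fogarty, 2018). The closest to ours are the graph-Laplacian estimators of Bai et al. (2026). They compare different pairs with nonnegative weights and are biased upward unless linked pairs have the same effect. Our weights are signed, and they exploit random sampling of the units.

Several ingredients come from elsewhere. The bootstrap perturbs the score, as in Hagemann (2017) and JLPZ. Polynomial extrapolation of counts and the moment-matching lower bound follow work on unseen species (Good and Toulmin, 1956; Wu and Yang, 2019). Lemma 4.1 uses the alternating-path exchange familiar from valuated delta-matroids (Dress and Wenzel, 1991). It is known that an extra point perturbs a greedy matching along one monotone path; for arguments of this kind see Holroyd, Martin and Peres (2020) and Yang and Yu (2026).

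Section 2 gives the setup and Section 3 the distribution of the estimator. Section 4 contains the main results. Section 5 discusses computation and Section 6 concludes. The longer proofs are in the appendix.

## 2 Setup and Notation

Unit $i\in[2n]=\{1,\dots,2n\}$ has potential outcomes and covariates $W_i=(Y_i(1),Y_i(0),X_i)$. We observe $X_i$, the treatment $A_i$, and $Y_i=Y_i(A_i)$. The covariates lie in an arbitrary measurable space, which may change with $n$. For a set $S$ of units, $S+x$ and $S-x$ denote adding and removing a unit.

A *distance* is any symmetric measurable function $d$ of two covariate values. It takes values in $\mathbb R$, or in $\mathbb R^k$ with the lexicographic order. It is known to the analyst and may depend on $n$, but not on the sample. For $S$ of even size, $M(S)$ is one of two perfect matchings.

- *Greedy matching* repeatedly pairs the two closest unpaired units. Applied to a set of odd size, it leaves one unit unpaired.
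- *Optimal matching* minimizes the total distance.

Vector-valued distances let the greedy rule cover other common designs. Sorting on an index $h$ corresponds to $d=(h(x)\wedge h(x'),\,h(x)\vee h(x'))$. Exact matching on strata corresponds to a first coordinate that indicates different strata.

Both rules minimize an additive cost. For optimal matching, the cost $c(x,y)$ of a pair is its distance. For greedy matching, treat each distance as a formal symbol, and call an integer combination of symbols negative if its smallest distance has a positive coefficient. This is a total order compatible with addition, and under it the greedy matching is the cheapest. Write $c(S)$ for the cost of $M(S)$.

**Assumption 1.**

(i) $W_1,\dots,W_{2n}$ are i.i.d. with law $P=P_n$.

(ii) Among finitely many independent draws from $P$, different sets of pairs have different costs almost surely.

(iii) The pairs are $M([2n])$. Given the $W_i$, independent fair coins select the treated member of each pair.

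Part (ii) is a tie-breaking convention. It can always be arranged by appending an independent uniform variable $U$ to $X$ and a last coordinate $UU'$ to $d$.

**Assumption 2.** Either the matching is greedy, or it is optimal and $|M([2n])\setminus M([2n-j])|=o_p(n)$ for each fixed even $j$.

A *kernel* is a symmetric measurable function $g(W,W')$ with $|g|\le1$. Its pair average on $S$ is
$$G_S(g)=\frac{2}{|S|}\sum_{\{i,j\}\in M(S)}g(W_i,W_j).$$

## 3 Estimation

Let $q_a(\tau)$ be the $\tau$th quantile of $Y(a)$, and let $\hat q_a(\tau)$ be the sample quantile in arm $a$. We estimate $q(\tau)=q_1(\tau)-q_0(\tau)$ by $\hat q(\tau)=\hat q_1(\tau)-\hat q_0(\tau)$, for $\tau$ in a compact interval $\Upsilon\subset(0,1)$.

**Assumption 3.** For $a=0,1$, the law of $Y(a)$ does not depend on $n$ and has a continuous, positive density $f_a$ on a neighborhood of $q_a(\Upsilon)$.

Put $\psi_{a\tau}(W)=\tau-1\{Y(a)\le q_a(\tau)\}$, and define
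$$g_{a\tau,a'\tau'}(W,W')=\tfrac12\big[\psi_{a\tau}(W)\psi_{a'\tau'}(W')+\psi_{a'\tau'}(W)\psi_{a\tau}(W')\big].$$
The within-pair covariance is $\Gamma_{n,aa'}(\tau,\tau')=\mathbb E\,G_{[2n]}(g_{a\tau,a'\tau'})$.

**Assumption 4.** For all $a,a'\in\{0,1\}$, all $\tau,\tau'\in\Upsilon$, and every sequence of even $N_n\le2n$ with $N_n/(2n)\to1$,
$$G_{[N_n]}(g_{a\tau,a'\tau'})-\Gamma_{n,aa'}(\tau,\tau')\xrightarrow{p}0.$$

Define
$$\Omega^\dagger_{aa'}(\tau,\tau')=1\{a=a'\}(\tau\wedge\tau'-\tau\tau'),\qquad \Omega_{n,aa'}=\Omega^\dagger_{aa'}-\tfrac12(-1)^{a+a'}\Gamma_{n,aa'}.\tag{3.1}$$
Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\ell^\infty(\Upsilon)$.

**Theorem 3.1.** *Suppose Assumptions 1, 3 and 4 hold. Let $(Z_{n,1},Z_{n,0})$ be a centered Gaussian process with covariance $\Omega_n$, and put*
$$\mathcal B_n(\tau)=\frac{Z_{n,1}(\tau)}{f_1(q_1(\tau))}-\frac{Z_{n,0}(\tau)}{f_0(q_0(\tau))}.$$
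*Then $d_{BL}\big(\sqrt n(\hat q-q),\mathcal B_n\big)\to0$.*

We make two comments. First, under the conditions of JLPZ, $\Gamma_{n,aa'}(\tau,\tau')$ tends to $\mathbb E[\mathbb E(\psi_{a\tau}|X)\,\mathbb E(\psi_{a'\tau'}|X)]$, and $\mathcal B_n$ tends to their limit process. In general no such formula is available.

Second, Assumption 4 asks that the randomization variance stabilize and be unaffected by a vanishing share of the sample. It holds if the rule gives close matches at all large sample sizes and the conditional means are Lipschitz. It also holds when matches are poor and outcomes are rough.

**Proposition 3.1.** *Let $X$ be uniform on the unit sphere of $\mathbb R^{p_n}$, for any sequence $p_n\ge2$. Under greedy Euclidean matching, Assumption 4 holds for every conditional law of the outcomes given $X$.*

## 4 Bootstrap Inference

A natural way to estimate $\Gamma_n$ is to rerun the matching on a subsample. Many of the resulting pairs, however, are actual pairs, whose treated outcomes are never both observed. Discarding them creates a selection bias, which we now remove.

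### 4.1 An Exchange Property

Let $B$ be a set of odd size, and let $u,x,y$ be units outside it. Say that $y$ *beats* $x$ at $(u,B)$ if
$$c(u,y)-c(B+y)<c(u,x)-c(B+x).\tag{4.1}$$
For fixed $(u,B)$, this ranks all potential partners of $u$. By Assumption 1(ii), ties have probability zero.

**Lemma 4.1.** *Let $R$ have odd size and be disjoint from $B+u+x$. If every $y\in R$ beats $x$ at $(u,B)$, then $\{u,x\}\notin M(B\cup R+u+x)$.*

*Proof.* Superimpose $M(B+x)$ and $M(B\cup R)$. Units of $B$ have degree two, while $x$ and the units of $R$ have degree one. The alternating path that starts at $x$ therefore ends at some $y\in R$. Exchanging the two matchings along it gives perfect matchings of $B+y$ and of $B\cup R-y+x$. Hence
$$c(B+x)+c(B\cup R)\ge c(B+y)+c(B\cup R-y+x).$$
Together with (4.1), this gives
$$c(u,x)+c(B\cup R)>c(u,y)+c(B\cup R-y+x).$$
So the cheapest matching does not contain $\{u,x\}$. ∎

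Each member of $R$ is tested separately. If the expected number of units that beat $x$ is $v$, the expected number of sets $R$ of size $k$ is therefore about $v^k/k!$. By weighting these sets we can give $\{u,x\}$ an expected weight equal to any odd polynomial in $v$, while never using an actual pair. An odd polynomial can be close to one on most of $(0,\infty)$, so $v$ need not be known.

### 4.2 Rematching Weights

Fix $\varepsilon\in(0,1/2]$. Let $m$ be the smallest odd integer with $m\ge\varepsilon n$, and put $N=2n-m+1$, $\delta=\varepsilon/5$ and $D=\lceil1/\delta\rceil$. Choose an odd polynomial $\gamma(v)=\sum_k\gamma_kv^k$ with
$$\int_0^\infty e^{-v/4}|\gamma(v)-1|\,dv\le\varepsilon\delta\,2^{-D-1}.\tag{4.2}$$
Such a polynomial exists because polynomials are dense in $L^1(\mathbb R,e^{-|v|/4}dv)$: approximate $\operatorname{sign}(v)$ and take the odd part. The weights are built in five steps.

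**1. Split the sample.** Divide the units into a base $S_0$ and a set $H$ of size $m$. The *anchor* $\alpha(x)$ of $x\notin S_0$ is its partner in $M(S_0+x)$. Covariate values with the same anchor form a *cell*. For $x\in K\subset H$, let $K_x$ be the members of $K$ in the cell of $x$, including $x$, and let
$$\chi_x(K)=1\big\{\{x,\alpha(x)\}\in M(S_0\cup K)\big\}.$$

**2. Extrapolate.** For $K$ of odd size, put
$$h_x(K)=(1-\chi_x(K))\,1\{|K_x|>D\}+\sum_R|R|!\,\gamma_{|R|}.\tag{4.3}$$
The sum runs over sets $R\subset K_x-x$ of odd size such that $|K_x\setminus R|\le D$ and every $y\in R$ beats $x$ at
$$\big(\alpha(x),\ (S_0\cup K)\setminus(R+x+\alpha(x))\big).$$
By Lemma 4.1, $|h_x(K)|\le C_0(1-\chi_x(K))$ for a constant $C_0\ge1$ that depends only on $D$ and $\gamma$.

**3. Smooth.** Given an integer $J$, draw $j$ uniformly from $\{2J+2,2J+4,\dots,4J\}$. Form $K$ by deleting from $H$ a uniformly chosen set of $j$ units other than $x$. Let $\bar h^J_x$ and $\bar\chi^J_x$ be the averages of $h_x(K)$ and $\chi_x(K)$. Then
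$$|\bar h_x^J|\le C_0(1-\bar\chi_x^J).\tag{4.4}$$
This step is needed because the ranking (4.1) may react sharply to a single unit.

**4. Remove the actual pairs.** Smoothing may put weight back on actual pairs. To undo this, put $I=\lceil C_0/\delta\rceil$, take integers $J_1<\dots<J_I$, and let
$$\kappa_x=\frac{1-\chi_x(H)}{I}\sum_{r=1}^I\bar h_x^{J_r}\sum_{i=1}^r\ \prod_{l=i}^{r-1}\bar\chi_x^{J_l},\tag{4.5}$$
where an empty product equals one.

**5. Average over splits.** Let $\kappa_{ij}$ be the average, over all splits $(S_0,H)$, of
$$\frac nm\big[\kappa_j1\{j\in H,\ \alpha(j)=i\}+\kappa_i1\{i\in H,\ \alpha(i)=j\}\big].$$

The weights depend only on the covariates. Let $\bar G_N(g)$ be the average of $G_S(g)$ over all $S\subset[2n]$ of size $N$.

**Theorem 4.1.** *The integers $J_1,\dots,J_I$ can be chosen, depending only on $\varepsilon$, so that under Assumptions 1 and 2:*

*(i) $\kappa_{ij}=0$ for every $\{i,j\}\in M([2n])$;*

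*(ii) $\sum_j|\kappa_{ij}|\le IC_0$ for every $i$;*

*(iii) with the supremum taken over all kernels,*
$$\limsup_{n\to\infty}\ \sup_g\ \mathbb E\Big|\frac1n\sum_{i<j}\kappa_{ij}\,g(W_i,W_j)-\bar G_N(g)\Big|\le\varepsilon.$$

Under greedy matching the sequences of laws and distances are arbitrary. Part (iii) is therefore uniform over all covariate spaces, distributions and distances. It covers designs such as sorting, where deleting one unit changes a positive share of the pairs. Assumption 4 plays no role here. It is used below to pass from $\bar G_N$ to $\Gamma_n$.

### 4.3 The Rematching Bootstrap

Let $\mathcal G$ be an equally spaced grid of $\lceil\varepsilon^{-1/3}\rceil$ points in $\Upsilon$. Put $\hat\psi_{a\tau,i}=\tau-1\{Y_i\le\hat q_a(\tau)\}$ and, for $\tau,\tau'\in\mathcal G$,
$$\hat\Gamma_{aa'}(\tau,\tau')=\frac2n\sum_{i\ne j}\kappa_{ij}\,1\{A_i=a,\ A_j=a'\}\,\hat\psi_{a\tau,i}\,\hat\psi_{a'\tau',j}.$$
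Define $\hat\Omega$ from $\hat\Gamma$ by (3.1). Let $\tilde\Omega$ be a matrix closest to $\hat\Omega$ in the maximum-entry norm, subject to $0\preceq\tilde\Omega\preceq2\Omega^\dagger$.

Draw $(S_1^*,S_0^*)\sim\mathcal N(0,\tilde\Omega)$ and extend it to $\Upsilon$ by the nearest grid point. The bootstrap estimator is
$$\hat q^*(\tau)=\hat q_1\big(\tau+S_1^*(\tau)/\sqrt n\big)-\hat q_0\big(\tau+S_0^*(\tau)/\sqrt n\big),$$
with the arguments truncated to $[1/n,1]$. This is the order-statistic form of the gradient bootstrap in JLPZ with a new perturbation. No density is estimated.

**Theorem 4.2.** *Suppose Assumptions 1–4 hold. There is a sequence $\varepsilon_n\to0$ such that, with $\varepsilon=\varepsilon_n$,*
$$d_{BL}\Big(\mathcal L\big(\sqrt n(\hat q^*-\hat q)\mid\text{data}\big),\ \mathcal L\big(\sqrt n(\hat q-q)\big)\Big)\xrightarrow{p}0.$$
*Under greedy matching, one sequence $\varepsilon_n$ works for all laws and distances.*

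If the relevant variances are bounded away from zero, bootstrap intervals for a QTE or a difference of QTEs, and uniform bands over $\Upsilon$, have limiting coverage equal to the nominal level. In the setting of Proposition 3.1, only Assumption 3 is required of the outcomes, whatever the dimension.

### 4.4 A Limit on Uniform Accuracy

The same missing covariance governs the difference in means $\hat\Delta$. With $T=Y(1)+Y(0)$, and $T'$ the corresponding value for the partner,
$$v_n(P):=n\operatorname{Var}_P(\hat\Delta)=\operatorname{Var}Y(1)+\operatorname{Var}Y(0)-\tfrac12\operatorname{Cov}(T,T').\tag{4.6}$$
This follows from the decomposition (A.1) below. Theorem 4.1 thus also applies to the ATE with bounded outcomes. The next result shows that no method has a polynomial rate.

**Theorem 4.3.** *Let $X$ consist of an integer label and an independent uniform variable $U$, and let $d=(1\{\text{labels differ}\},UU')$. For either matching rule, there is $c>0$ such that for all large $n$,*
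$$\inf_{\hat v}\ \sup_P\ \mathbb E_P|\hat v-v_n(P)|\ge\frac c{\log n}.$$
*The supremum is over laws with $Y(0)=0$ and $Y(1)\in\{-1,1\}$.*

## 5 Computation and Guidance for Practitioners

The procedure needs the covariates and the matching rule, including any tie-breaking variables. Pair identities can be recomputed from these. The quantity in Assumption 2 can be inspected by deleting a few units and rematching.

For fixed $\varepsilon$, the averages in Steps 3 and 5 are averages of bounded terms and can be simulated. The constants supplied by our proof are extremely large, however, and we make no claim about finite-sample performance. Theorems 4.1 and 4.2 establish that exact inference is attainable. Where matches are plausibly close, the methods of JLPZ remain the practical choice.

## 6 Conclusion

Close matches are not needed for asymptotically exact inference in MPDs. Random sampling and cost minimization together allow the missing covariance to be recovered from units that were not paired.

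Three questions remain open. We do not know whether Assumption 2 can be dropped for optimal matching, and we have not shown that close matches imply it. Our results do not cover a distance estimated from the experimental sample, such as the sample Mahalanobis distance. Finally, we have no upper bound that matches the rate in Theorem 4.3.

# Appendix

## A Proof of Theorem 3.1

**Step (1).** The score $S_{n,a}(\tau)=n^{-1/2}\sum_i1\{A_i=a\}\psi_{a\tau}(W_i)$ equals
$$\frac1{2\sqrt n}\sum_i\psi_{a\tau}(W_i)+\frac{2a-1}{2\sqrt n}\sum_{\{i<j\}\in M([2n])}(2A_i-1)\big(\psi_{a\tau}(W_i)-\psi_{a\tau}(W_j)\big).\tag{A.1}$$
The first term has covariance $\frac12\mathbb E\psi_{a\tau}\psi_{a'\tau'}$. Given the $W_i$, the second is a sum of independent centered terms of size $O(n^{-1/2})$, with covariance
$$\tfrac12(-1)^{a+a'}\Big[\frac1{2n}\sum_i\psi_{a\tau}(W_i)\psi_{a'\tau'}(W_i)-G_{[2n]}(g_{a\tau,a'\tau'})\Big].\tag{A.2}$$
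Hence $S_n$ has covariance exactly $\Omega_n$.

Let $\phi_a$ be a linear combination of the $\psi_{a\tau}$. The corresponding combination of scores has variance at most
$$\tfrac12\mathbb E(\phi_1+\phi_0)^2+\mathbb E(\phi_1-\phi_0)^2\le2\mathbb E\phi_1^2+2\mathbb E\phi_0^2.$$
Therefore
$$0\preceq\Omega_n\preceq2\Omega^\dagger.\tag{A.3}$$
In particular, the $\Omega_n$ are equicontinuous and the Gaussian processes are uniformly tight. It suffices to argue along subsequences on which $\Omega_n$ and $\mathbb E\psi_{a\tau}\psi_{a'\tau'}$ converge.

**Step (2).** By Assumption 4, (A.2) has a nonrandom limit. The conditional Lindeberg theorem shows that the second term of (A.1) is asymptotically normal and independent of the first. This gives finite-dimensional convergence.

**Step (3).** Work on an interval slightly larger than $\Upsilon$. The first term of (A.1) is a uniform empirical process. The second is conditionally sub-Gaussian, with squared semimetric bounded by the share of the $Y_i(a)$ that lie between $q_a(\tau)$ and $q_a(\tau')$. Its covering numbers at radius $\eta$ are $O(\eta^{-2})$. The entropy bound in van der Vaart and Wellner (1996, Corollary 2.2.8) gives stochastic equicontinuity.

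Hadamard differentiability of the quantile map (their Lemma 3.9.23) then gives, uniformly on this interval,
$$\sqrt n\big(\hat q_a(\tau)-q_a(\tau)\big)=S_{n,a}(\tau)/f_a(q_a(\tau))+o_p(1).\tag{A.4}$$
The theorem follows. ∎

## B Proof of Proposition 3.1

Replace the distance by its increasing transform $s(x,y)=2n\,P(\|x-X\|\le\|x-y\|)$, which we call time. For each $x$, $s(x,X)$ is uniform on $[0,2n]$. Fix $t>0$ and consider sample sizes $N\in[n,2n]$.

**Step (1).** Deleting a unit changes the greedy matching along one self-avoiding path, which starts at that unit and has increasing times; see Step (1) of Lemma F.3. The expected number of such paths with $k$ edges before time $t$ is at most $t^k/k!$. The number of pairs changed before time $t$ thus has a second moment bounded in terms of $t$ alone.

Consider the sum of a kernel over the pairs formed by time $t$. By the Efron–Stein inequality its variance is $O(n)$, and deleting $o(n)$ units changes its mean by $o(n)$.

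**Step (2).** Let $\rho$ be the probability that a given unit is unpaired at time $t$. Fix $x$. In a sample of size $N-1$, let $Q$ count the units $y$ with $s(x,y)\le t$ that are unpaired at time $t$.

Deleting a unit changes the unpaired set by one unit, whose location is uniform by rotation invariance. Hence $\mathbb EQ\ge(N\rho-1)t/(2n)$, and the Efron–Stein inequality gives $\operatorname{Var}Q\le t$.

If $Q\ge1$, a unit added at $x$ is paired by time $t$. Therefore $\rho\le\mathbb P(Q=0)\le t/(\mathbb EQ)^2$. Either $\rho\le2/N$, or $\mathbb EQ\ge t\rho/4$ and $\rho^3\le16/t$. Letting $n\to\infty$ and then $t\to\infty$ completes the proof. ∎

## C Proof of Theorem 4.1

Part (i) follows from the factor $1-\chi_x(H)$ in (4.5).

**Step (1).** Choose a split at random and then $x\in H$ at random. The set $S_0+x$ is a uniform subset of size $N$, and $x$ is uniform in it. Thus $\{x,\alpha(x)\}$ is a uniform pair of $M(S_0+x)$, and each of its members is uniform on $[2n]$. Since $|\kappa_x|\le IC_0$, part (ii) follows.

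Write $g(x)=g(W_x,W_{\alpha(x)})$. By the same observation, the difference in (iii) is the average over splits of
$$\frac1m\sum_{x\in H}(\kappa_x-1)g(x).\tag{C.1}$$
It suffices to bound (C.1) for one split. Condition on $S_0$, so that $H=\{x_1,\dots,x_m\}$ is an i.i.d. sample and $g$ is a fixed function.

**Step (2).** Consider families $(k_x)_{x\in H}$ in which $k_x$ is one fixed function of $x$ and the unordered set $H-x$. Call such a family *$\eta$-insensitive* if $|k_x|\le1$ and
$$\big\|k_{x_1}-\mathbb E(k_{x_1}\mid x_1,\dots,x_{m-1})\big\|_2\le\eta.$$
A conditional expectation is the best $L^2$ approximation, so a product of such families is insensitive with the sum of their constants. The family $g(x)$ is $0$-insensitive.

We claim that $\bar h^J/C_0$ and $\bar\chi^J$ are $J^{-1/2}$-insensitive. Fix $x_1$ and $j$, and put $m'=m-1$. The average over deletions is a U-statistic in $m'$ variables, whose kernel has order $m'-j$ and is bounded by one.

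Let $\sigma_s^2$ be the variance of a Hoeffding component of order $s$ of this kernel, so that $\sum_s\binom{m'-j}s\sigma_s^2\le1$. In the U-statistic, each such component has coefficient
$$\theta_s=\binom{m'-j}s\Big/\binom{m'}s\le e^{-sj/m'}.$$
The components that involve $x_m$ therefore have total variance
$$\sum_s\frac s{m'}\,\theta_s\binom{m'-j}s\sigma_s^2\le\frac1j.$$
Averaging over $j$ proves the claim.

**Step (3).** Suppress the index $x$, write $\chi=\chi_x(H)$, and put $v_{ri}=\bar h^{J_r}\prod_{l=i}^{r-1}\bar\chi^{J_l}$. Since $v_{r,i-1}=\bar\chi^{J_{i-1}}v_{ri}$,
$$(1-\chi)\sum_{i=1}^rv_{ri}-1=(\bar h^{J_r}-1)-\sum_{i=2}^r(\chi-\bar\chi^{J_{i-1}})v_{ri}-\chi v_{r1}.$$
Average over $r$ and substitute into (C.1). We bound the three resulting terms in $L^1$.

If $J_1$ is large, Lemma F.1 bounds the first by $3\delta+o(1)$.

In the second, $gv_{ri}/C_0$ is $IJ_i^{-1/2}$-insensitive. Given $J_{i-1}$, choose $J_i$ so large that Lemma F.2 applies with tolerance $\delta/(IC_0)$. The second term is then at most $\delta+o(1)$.

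For the third, (4.4) gives a telescoping sum:
$$\frac1I\sum_r|v_{r1}|\le\frac{C_0}I\sum_r(1-\bar\chi^{J_r})\prod_{l<r}\bar\chi^{J_l}\le\frac{C_0}I\le\delta.$$

The total is $5\delta+o(1)=\varepsilon+o(1)$. ∎

## D Proof of Theorem 4.2

Let $\varepsilon_n\to0$ so slowly that the expectation in Theorem 4.1(iii) is at most $2\varepsilon_n$ for every kernel, and $IC_0/\varepsilon_n\le n^{1/4}$. Under greedy matching that theorem is uniform, so this choice is universal.

**Step (1).** We show that $\hat\Gamma-\Gamma_n\xrightarrow{p}0$ uniformly on the grid, which has $O(\varepsilon_n^{-2/3})$ entries. There are four errors.

(a) Uniformly in $\tau$, only $O_p(\sqrt n)$ outcomes lie between $\hat q_a(\tau)$ and $q_a(\tau)$. By Theorem 4.1(ii), replacing $\hat\psi$ by $\psi$ changes $\hat\Gamma$ by $O_p(IC_0/\sqrt n)$.

(b) After this replacement, condition on the $W_i$. By Theorem 4.1(i), $A_i$ and $A_j$ are independent whenever $\kappa_{ij}\ne0$. The conditional mean of an entry is thus $n^{-1}\sum_{i<j}\kappa_{ij}g_{a\tau,a'\tau'}(W_i,W_j)$. One coin changes the entry by $O(IC_0/n)$, so its conditional variance is $O(I^2C_0^2/n)$. The sum of these variances over the grid tends to zero.

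(c) By Theorem 4.1(iii), the largest difference between these conditional means and $\bar G_N(g_{a\tau,a'\tau'})$ has expectation $O(\varepsilon_n^{1/3})$.

(d) If $|\tau-\sigma|\le\eta$, then
$$|\psi_{a\tau}-\psi_{a\sigma}|\le\eta+1\{q_a(\sigma-\eta)<Y(a)\le q_a(\sigma+\eta)\}.$$
Each unit belongs to one pair, so a finite net upgrades Assumption 4 to uniform convergence in $(\tau,\tau')$, in mean. Since $N/(2n)\to1$, Jensen's inequality transfers this convergence to $\bar G_N$.

**Step (2).** By (A.3), $\Omega_n$ satisfies the constraint that defines $\tilde\Omega$. Hence $\tilde\Omega-\Omega_n\xrightarrow{p}0$ uniformly on the grid.

Since $\tilde\Omega\preceq2\Omega^\dagger$, Anderson's inequality bounds the modulus of continuity of $S^*$ on the grid by that of two scaled Brownian bridges. The conditional law of $S^*$ therefore approaches the law of $(Z_{n,1},Z_{n,0})$, in probability.

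By (A.4), $\sqrt n(\hat q_a-q_a)$ is stochastically equicontinuous. Uniformly in $\tau\in\Upsilon$, it follows that
$$\sqrt n\big[\hat q_a(\tau+S_a^*(\tau)/\sqrt n)-\hat q_a(\tau)\big]=S_a^*(\tau)/f_a(q_a(\tau))+o_p(1).$$
Theorem 3.1 completes the proof. ∎

## E Proof of Theorem 4.3

**Step (1): two priors.** Let $K=\lceil2\log n\rceil$. For $j\in[K]$, put
$$\lambda_j=\frac{j^2}{8K},\qquad w_j=2(-1)^{j+1}\binom{2K}{K+j}\Big/\binom{2K}K,\qquad\pi_j=\frac{|w_j|e^{\lambda_j}}{140K^2\lambda_j^2}.$$
A finite difference of order $2K$ annihilates polynomials of lower degree. Hence
$$\sum_jw_j=1,\qquad\sum_jw_j\lambda_j^k=0\quad(1\le k<K).\tag{E.1}$$
Also,
$$|w_j|=2\prod_{i\le j}\Big(1-\frac{2i-1}{K+i}\Big)\le2e^{-4\lambda_j}.$$
It follows that $\sum\pi_j\le1$, $\sum\pi_j\lambda_j\le1/(5K)$ and $\sum\pi_j\lambda_j^2=O(1/K)$.

Take $nK$ labels. Independently, give each an intensity equal to $\lambda_j$ with probability $\pi_j$, and to zero otherwise. Give it a Poisson number of units with that intensity.

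In a *coherent* label, all units share one fair sign $Y(1)$. In the other labels the signs are independent and fair. Under the prior $+$, a label with intensity $\lambda_j$ is coherent when $w_j>0$. Under the prior $-$, it is coherent when $w_j<0$.

The total count $Q$ has mean at most $n/5$ and variance $O(n)$. Condition on $Q\le2n$, an event of probability $1-o(1)$. Put the remaining $2n-Q$ units in one further, noncoherent label, and draw its intensity from $\operatorname{Gamma}(2n-Q+1,1)$.

Given all the intensities, the counts are multinomial with probabilities proportional to the intensities. Each construction is therefore a mixture of i.i.d. samples of size $2n$.

**Step (2): the data are nearly the same.** The count of a label has the same law under both priors. The probability that a label has count $k$ and is coherent differs between them by
$$\frac1{140K^2\,k!}\sum_jw_j\lambda_j^{k-2}.$$
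By (E.1), this equals $1/(280K^2)$ for $k=2$ and zero for $3\le k\le K+1$. The probability that any of the $nK$ counts exceeds $K+1$ is at most $nK(e/8)^{K+2}=o(1)$.

Either rule forms $\lfloor k/2\rfloor$ pairs within a label of count $k$. A label with $k\le2$ has at most one treated unit, so its coherence does not affect the law of the data. The two mixtures of data laws are thus at total variation distance $o(1)$.

**Step (3): the variances differ.** Let $G=n^{-1}\sum_{\{i,j\}\in M([2n])}Y_i(1)Y_j(1)$. Pairs inside a coherent label contribute one. Given the counts, the coherence of the labels and the pairs, all other products are centered and uncorrelated.

Under the two mixtures, $G$ is therefore within $O(n^{-1/2})$ in $L^2$ of constants $g_\pm$. By Step (2),
$$g_+-g_-=\frac{1+o(1)}{280K}.$$
The sample mean of $Y(1)$ is likewise $O(n^{-1/2})$ in $L^2$. By Jensen's inequality, the same bounds hold for $\mathbb E_PG$ and $\mathbb E_PY(1)$.

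Equation (4.6) now gives $v_n(P)=1-g_\pm/2+O_p(n^{-1/2})$. An estimator with worst-case error $o(1/K)$ would distinguish the two mixtures, contradicting Step (2). ∎

## F Technical Lemmas

In Lemmas F.1 and F.2 we use the notation of Appendix C and write $K_t=\{x_1,\dots,x_t\}$.

**Lemma F.1.** *There is a constant $C$, depending only on $\varepsilon$, such that for fixed $J$ and uniformly in $S_0$, $P$, $d$ and $g$,*
$$\mathbb E\Big|\frac1m\sum_{x\in H}(\bar h_x^J-1)g(x)\Big|\le2\delta+CJ^{-1/2}+o(1).$$

*Proof.* **Step (1).** Let $\xi$ be the sign of the average, and put $\Psi_t=\mathbb E(\xi\mid K_t)$. Since $\xi$ is symmetric, its Hoeffding decomposition shows that $\|\Psi_t-\Psi_{t-1}\|_2^2$ is nondecreasing in $t$. These terms sum to at most one. Hence
$$\|\Psi_t-\Psi_{t-1}\|_2\le J^{-1/2}\qquad(t\le m-2J).\tag{F.1}$$
By exchangeability, the quantity to be bounded is the average of
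$$\mathbb E\big[\Psi_t\,g(x_1)(h_{x_1}(K_t)-1)\big]$$
over the $J$ consecutive odd values $t=m-j$.

Let $E_t$ indicate that the cell of $x_1$ contains at most $D$ members of $K_t$. By (4.3),
$$h_{x_1}(K_t)-1=-\chi_{x_1}(K_t)(1-E_t)+\sum_R|R|!\,\gamma_{|R|}-E_t.\tag{F.2}$$
At most one member of a cell is paired with the anchor, and at most $t/D$ cells have more than $D$ members. The first term of (F.2) therefore contributes at most $1/D\le\delta$.

Let $p(x)$ be the probability of the cell of $x$. We will repeatedly use the bound
$$\mathbb P\big(\operatorname{Bin}(t',p)\le D'\big)\le2^{D'}(1-p/2)^{t'}\le2^{D'}e^{-mp/4}\qquad(t'\ge m/2).\tag{F.3}$$

**Step (2).** By exchangeability, the sets of size $k$ in (F.2) contribute
$$\gamma_k\,(t-1)\cdots(t-k)\ \mathbb E\big[\Psi_t\,g(x_1)\,E_{t-k}\,1_{\mathcal A}\big].\tag{F.4}$$
Here $\mathcal A$ is the event that $x_{t-k+1},\dots,x_t$ all lie in the cell of $x_1$ and beat $x_1$ at
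$$\big(\alpha(x_1),\ S_0\cup K_{t-k}-x_1-\alpha(x_1)\big).$$

We replace $\Psi_t$ by $\Psi_{t-k}$, one increment at a time. Consider the increment at $s=t-i$, where $0\le i<k$. Bound $1_{\mathcal A}$ by the indicator that the $k$ units lie in the cell of $x_1$. Integrating out $x_{s+1},\dots,x_t$ gives the factor $p(x_s)^i$.

What remains requires the cell of $x_s$ to contain at most $D+k$ members of $K_s$, including $k-i$ specified members of $K_{s-1}$. The increment is symmetric in $K_{s-1}$. Given $x_s$ and the unordered set $K_{s-1}$, the specified members lie in such a cell with probability $O(m^{i-k})$. The error is thus at most
$$C\,\mathbb E\Big[|\Psi_s-\Psi_{s-1}|\,(mp(x_s))^i\,1\{|(K_s)_{x_s}|\le D+k\}\Big]\le C'J^{-1/2},$$
by the Cauchy–Schwarz inequality, (F.1) and (F.3).

**Step (3).** For even $s$, let $\beta_s$ be the probability, given $K_s$, that a fresh unit lies in the cell of $x_1$ and beats $x_1$ at $(\alpha(x_1),\,S_0\cup K_s-x_1-\alpha(x_1))$. Then $\mathbb P(\mathcal A\mid K_{t-k})=\beta_{t-k}^k$. So (F.4) equals
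$$\gamma_k\,\mathbb E\big[\Psi_{t-k}\,g(x_1)\,E_{t-k}\,(m\beta_{t-k})^k\big]+O(J^{-1/2})+o(1).$$
These expectations are bounded, by (F.3). Because $k$ is odd, replacing $t-k$ by $t-1$ changes their average over $t$ by $O(1/J)$.

In the last term of (F.2) we may also replace $\Psi_tE_t$ by $\Psi_{t-1}E_{t-1}$. This costs at most $J^{-1/2}+D/(t-1)$.

After summing over $k$, it remains to bound
$$\mathbb E\big[E_s\,|\gamma(m\beta_s)-1|\big],\qquad s=t-1.\tag{F.5}$$

**Step (4).** Fix $x_2,\dots,x_s$ and an anchor $u$ whose cell has probability $p_u$. The set $S_0\cup K_s-x_1-u$ does not depend on $x_1$, so (4.1) is a fixed ranking of the cell with no ties. Given that $x_1$ falls in the cell, $\beta_s$ is therefore uniform on $[0,p_u]$. By (F.3) and (4.2), (F.5) is at most
$$\sum_{u\in S_0}\frac{2^De^{-mp_u/4}}m\int_0^{mp_u}|\gamma(v)-1|\,dv\le\frac{2n}m\,2^D\int_0^\infty e^{-v/4}|\gamma(v)-1|\,dv\le\delta.\qquad∎$$

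**Lemma F.2.** *Suppose Assumption 2 holds. For every $J$ and $\zeta>0$, there is $\eta>0$, depending only on $J$ and $\zeta$, such that every $\eta$-insensitive family satisfies*
$$\mathbb E\Big|\frac1m\sum_{x\in H}k_x\big(\chi_x(H)-\bar\chi_x^J\big)\Big|\le\zeta+o(1).$$
*The expectation includes $S_0$, and the $o(1)$ term is uniform over families.*

*Proof.* Choosing $x$ and then $K\ni x$ is equivalent to choosing $K$ and then $x\in K$. By Jensen's inequality and exchangeability, the left side is therefore at most
$$\max_j\ \mathbb E\Big|\frac1L\sum_{i\le L}k_{x_i}\big(\chi_{x_i}(K_m)-\chi_{x_i}(K_{m-j})\big)\Big|$$
for any fixed $L$, where $j\le4J$ is even.

Under optimal matching, a summand vanishes unless $x_i$ changes partner. By Assumption 2, this has probability $o(1)$.

Under greedy matching, replace $k_{x_i}$ by $\tilde k(x_i)=\mathbb E(k_{x_i}\mid x_i,x_{L+1},\dots,x_m)$. This costs at most $L\eta$. Next, split the difference into at most $4J$ single deletions.

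In each run, two given members of $K_L$ are paired with probability $O(1/m)$, by exchangeability. Forbidding pairs within $K_L$ thus changes the result with probability $o(1)$.

Condition on all units outside $K_L$ and apply Lemma F.3 with $\varphi(y,u)=\tilde k(y)1\{u=\alpha(y)\}$. The total is at most
$$L\eta+4JCL^{-1/18}+o(1).$$
Choose $L$ large and then $\eta$ small. ∎

The last lemma says that one extra unit has little effect on a greedy pair average, even if it changes most of the pairs.

**Lemma F.3.** *Let $S+z$ be a fixed finite set of units, called residents. Let $y_1,\dots,y_L$ be i.i.d. units, called visitors, and suppose there are almost surely no ties. Run greedy matching with pairs of two visitors forbidden, once with residents $S+z$ and once with residents $S$. For $|\varphi|\le1$, let $F_1$ and $F_2$ be the sums of $\varphi(y,u)$ over the visitor–resident pairs in the two runs. Then*
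$$\mathbb E|F_1-F_2|\le CL^{17/18}$$
*for a universal constant $C$.*

*Proof.* **Step (1).** Examine the permitted pairs in increasing order of distance, in both runs at once. The two sets of unpaired units always differ by exactly one unit, the *carrier*, which is initially $z$. Indeed, a pair that does not involve the carrier is handled identically in both runs. When the carrier is paired in one run, its partner becomes the carrier in the other.

A visitor is *revealed* when it is first paired in either run. It is a *hit in run $i$* if at that moment it is paired with the carrier in run $i$. Otherwise it has the same partner in both runs.

Let $\Delta_r$ be the difference between the two running sums just after the $r$th visitor is revealed, or at the end if fewer are revealed. Then
$$|\Delta_{r+1}-\Delta_r|\le2,\qquad|F_1-F_2-\Delta_L|\le1.$$

An unrevealed visitor has not affected either run. The history $\mathcal F_r$ up to the $r$th revelation therefore constrains each remaining visitor separately, by requiring that it met no unpaired resident. Given $\mathcal F_r$, the $t=L-r$ remaining visitors are i.i.d.

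We claim that, for $1\le b\le t$,
$$\big|\mathbb E(\Delta_{r+b}-\Delta_r\mid\mathcal F_r)\big|\le C\big(b^{2/3}+b^2/\sqrt t\big).\tag{F.6}$$
Steps (2)–(4) prove this. In them we condition on $\mathcal F_r$ and count only the remaining visitors and their hits.

**Step (2).** Replace $t$ by a Poisson number $t'$ with mean $t$, using the same i.i.d. sequence. The increment in (F.6) changes only if one of the $|t'-t|$ extra visitors in the larger sample is among the first $b$ revealed. By exchangeability, this has probability at most $b/\sqrt t$.

At a cost of $4b^2/\sqrt t$, we may thus take the visitors to be a Poisson process $\Pi$ with some finite intensity $\nu$. We will use the Mecke formula (Last and Penrose, 2017, Theorem 4.1):
$$\mathbb E\sum_{y\in\Pi}\phi(y,\Pi-y)=\mathbb E\int\phi(y,\Pi)\,\nu(dy)$$
for bounded measurable $\phi$.

Let $T_i(\Pi)$ be the sum of $\varphi$ over the first $b$ visitors paired in run $i$, or over all of them if there are fewer. Then $|T_i|\le b$. At any time, at most one revealed visitor is unpaired in one of the runs. So $T_1-T_2$ is within 2 of the increment in (F.6).

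**Step (3).** Put $s=\lceil b^{2/3}\rceil$. Let $u_i(y,\Pi)$ indicate that, with visitors $\Pi+y$, the visitor $y$ is a hit in run $i$ and is among the first $s$ hits overall. Define
$$N_i=\sum_{y\in\Pi}u_i(y,\Pi-y),\qquad\Lambda_i=\int u_i(y,\Pi)\,\nu(dy).$$
Expanding the square and applying the Mecke formula gives
$$\mathbb E(N_i-\Lambda_i)^2=\mathbb EN_i+\mathbb E\iint\big[u_i(y,\Pi+y')-u_i(y,\Pi)\big]\big[u_i(y',\Pi+y)-u_i(y',\Pi)\big]\,\nu(dy)\,\nu(dy').$$
Compare the times at which $y$ and $y'$ are revealed when each is added alone. If $y$ is earlier, then $y'$ affects nothing up to that time, and the first bracket vanishes. The opposite case is symmetric. If neither is ever revealed, both brackets vanish. Therefore
$$\mathbb E(N_i-\Lambda_i)^2=\mathbb EN_i\le s.\tag{F.7}$$

**Step (4).** Suppose $y\in\Pi$ is counted by $N_1$. Just after the hit, the unpaired units of run 2 are those of run 1 together with $y$. Removing $y$ does not change run 2 before that time. Afterwards, run 2 on $\Pi-y$ coincides with run 1 on $\Pi$.

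The lists of visitor–resident pairs in these two runs thus agree once at most $s$ hits are removed from each. Hence
$$|T_2(\Pi-y)-T_1(\Pi)|\le4s.$$
Sum over $y$ and apply the Mecke formula to obtain $|\mathbb E\Lambda_1T_2-\mathbb EN_1T_1|\le4s^2$. With (F.7), this gives
$$|\mathbb EN_1(T_1-T_2)|\le4s^2+b\sqrt s.$$
The same bound holds for $N_2$, by symmetry.

Now $N_1+N_2=s$ unless there are fewer than $s$ hits, in which case $|T_1-T_2|\le4s$. Consequently
$$|\mathbb E(T_1-T_2)|\le12s+2b/\sqrt s,$$
which proves (F.6).

**Step (5).** Take $b=\lceil L^{1/6}\rceil$ and divide the first $L-\sqrt L$ revelations into blocks of length $b$. By (F.6), the conditional means of the block increments sum in absolute value to $O(Lb^{-1/3})=O(L^{17/18})$. The centered increments are martingale differences, and their sum has $L^2$ norm $O(\sqrt{Lb})$. The remaining revelations contribute $O(\sqrt L)$. ∎
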